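# A Concentration Bound and a Limit Cycle for Optimistic Least Squares Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We settle whether the fixed-memory, optimistic form of least squares Q-learning, proposed by Yu and Bertsekas for optimal stopping, always converges. With stepsizes $n^{-p}$, $0\le p\le1$, it converges on every problem if and only if $p=1$. For $p<1$, including the unit stepsize, it obeys a concentration bound of order $\sqrt{\log n/n}$ when the discount factor is at most $0.96$, but can circle its target forever when the discount factor is at least $0.995$.

## 1. Introduction

Least squares Q-learning [2] extends the LSPE algorithm [4] to the optimal stopping problem of Tsitsiklis and Van Roy [3]. It converges with unit stepsize, but each iteration must decide afresh, at every past state, whether to stop or continue. Yu and Bertsekas therefore proposed a cheap "first variant" that keeps the old decisions, as in optimistic policy iteration. They proved convergence only for a slowed-down, two time scale version of it. To our knowledge, convergence of the variant itself has been open since 2007. This article shows that it can fail, and gives concentration bounds in two regimes where it cannot.

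The closest convergence results concern other algorithms. These include the fixed point Kalman filter [5], projected first order Q-learning [6], and two time scale Zap Q-learning for stopping [8], whose analysis assumes bounded iterates. Old decisions are also kept in online least squares policy iteration [9] and in the single time scale stochastic Newton–Raphson method. The general convergence of the latter is listed as open in [7, §2.3.1], and our counterexample applies to it too. The example differs from the familiar policy oscillations of [10]: its sampling law is fixed, all its projected Bellman operators contract in one norm, and its optimal Q-function is exactly representable.

The starting point is the analysis of LSPE($\lambda$) by Chandak, Borkar and Dolhare [1]. They control empirical averages from some time on by Paulin's inequality [11], and then use contraction to compare the iterates pathwise with a noiseless sequence. Here the empirical operator contracts whatever the stored decisions are, so the comparison survives. What remains is a deterministic system for the frequencies of past decisions, akin to fictitious play, which is known to cycle in some games [16]. The new ingredients are two Hardy type inequalities for this system and an explicit stable rotating solution. We also borrow differential inclusion limits [12], storage functions [13], trapping by an attainable attractor [14], and Blackwell's steering argument [15].

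Section 2 describes the algorithm and states the results. Section 3 proves them from lemmas collected in subsection 3.1. Section 4 treats almost sure convergence and Section 5 concludes. Standard facts are in Appendix A, and the lemmas are proved in Appendix B.

## 2. Background and Main Results

Let $\{X_n\}$ be an irreducible aperiodic Markov chain on a finite set, with transition matrix $P$. Stopping at $x$ costs $c(x)$, and continuing from $x$ to $x'$ costs $g(x,x')$. For a discount factor $\alpha\in(0,1)$, the optimal cost of continuing satisfies
$$Q^*(x)=\sum_{x'}P(x,x')\big[g(x,x')+\alpha\min\{c(x'),Q^*(x')\}\big].$$
It is approximated by $\varphi(x)^Tr$, where the feature vectors $\varphi(x)$ span $\mathbb R^M$.

Let $\mathcal E$ be the set of edges $j=(x,x')$ with $P(x,x')>0$, and let $d$ be the stationary law on $\mathcal E$. For $r\in\mathbb R^M$ and $y\in\mathbb R^{\mathcal E}$, put
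$$B=\sum_jd_j\varphi(x)\varphi(x)^T,\qquad \|r\|^2=r^TBr,\qquad \|y\|_d^2=\sum_jd_jy_j^2,$$
$$\mathcal Ly=B^{-1}\sum_jd_j\varphi(x)y_j,\qquad u_j(r)=c(x')-\varphi(x')^Tr,\qquad \tilde g_j=g(x,x')+\alpha c(x').$$
We write $|\cdot|$ for the Euclidean norm. Since $\mathcal L$ is a least squares projection, $\|\mathcal Ly\|\le\|y\|_d$. By stationarity, $\|u(r)-u(r')\|_d=\|r-r'\|$. Hence the projected Bellman operator
$$Tr=\mathcal L\big(\tilde g-\alpha u(r)^+\big)$$
is an $\alpha$-contraction [3]. The goal is its fixed point $r^*$.

The algorithm starts from a given $r_1$. On observing $X_k$ it assigns a permanent *label* $\chi_k$, equal to $1$ for "continue":
$$\chi_k=\mathbf 1\{\varphi(X_k)^Tr_k<c(X_k)\},\qquad q_k(r)=\chi_k\varphi(X_k)^Tr+(1-\chi_k)c(X_k).$$
For a fixed $\varrho\ge0$, define
$$B_n=\frac1n\Big(\varrho I+\sum_{k=1}^n\varphi(X_{k-1})\varphi(X_{k-1})^T\Big),$$
$$T_nr=B_n^{-1}\frac1n\sum_{k=1}^n\varphi(X_{k-1})\big[g(X_{k-1},X_k)+\alpha q_k(r)\big],$$
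with $T_nr=r$ while $B_n$ is singular. The update is
$$r_{n+1}=r_n+a(n)(T_nr_n-r_n),\qquad a(n)=\kappa n^{-p},\quad 0<\kappa\le1,\quad 0\le p\le1.\tag{2.1}$$
The variant proposed in [2] has $a(n)\equiv1$. As $T_n$ is affine, an iteration needs $O(M^2)$ time and memory.

Call $\chi_k$ *correct* if $q_k(r^*)=\min\{c(X_k),\varphi(X_k)^Tr^*\}$. Let $\hat r_n$ denote the fixed point of $T_n$ when it exists and is unique.

**Theorem 1.** *Suppose that either*

*(i) $p<1$ and $\alpha<\sqrt{12/13}=0.9607\ldots$, or*

*(ii) $p=1$ and $\alpha\in(0,1)$ is arbitrary.*

*There are constants $K_1,K_2$ with the following property. For $0<\delta<1/3$, let $n_0=K_1\log(1/\delta)$ in case (i) and $n_0=K_1\log^{K_1}(1/\delta)$ in case (ii), and set*
$$\varepsilon_n=\sqrt{\frac{\log(n/\delta)}n}+\frac{n_0}n.$$
*With probability at least $1-\delta$, for all $n\ge n_0$, the label $\chi_n$ is correct, $\|\hat r_n-r^*\|\le K_2\varepsilon_n$, and*
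$$\|r_n-r^*\|\le\begin{cases}K_2\,\varepsilon_n&\text{in case (i)},\\ K_2\,(n_0/n)^{\kappa(1-\alpha)/2}&\text{in case (ii)}.\end{cases}$$

**Theorem 2.** *For every $\alpha\in[0.995,1)$ there is a finite stopping problem with $M=2$, all transition probabilities positive, $Q^*=0$ and $r^*=0$, for which the following holds. For every $p<1$ and all $\kappa,\varrho,r_1,X_0$, with positive probability the iterates eventually stay in the annulus $1.02\le|r|\le1.04$ and wind around it infinitely often.*

Some comments on these results follow.

1. Both theorems hold, as for $p=0$, for the scheme $r_{n+1}=\hat r_n$ (with $r_{n+1}=r_n$ when $\hat r_n$ is undefined). This scheme includes stochastic Newton–Raphson. Indeed, let
$$\Lambda_n=\varrho I+\sum_{k\le n}\varphi(X_{k-1})\big(\varphi(X_{k-1})-\alpha\chi_k\varphi(X_k)\big)^T,$$
which is invertible if $\varrho\ge\max_x|\varphi(x)|^2$. If also $r_1=0$, subtracting consecutive fixed point equations gives
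$$r_{n+1}=r_n+\Lambda_n^{-1}\varphi(X_{n-1})\big[g(X_{n-1},X_n)+\alpha q_n(r_n)-\varphi(X_{n-1})^Tr_n\big].$$
This is the algorithm of [8] with its two stepsizes made equal.

2. Case (ii) gives a remedy for every discount factor: assign labels with stepsize $1/n$, and report $\hat r_n$. This keeps the memory at $O(M^2)$.

3. The constants $K_1,K_2$ depend on the problem and on $p,\kappa,\varrho,r_1$. They come partly from a compactness argument and are not explicit. The probability in Theorem 2 is only shown to be positive.

## 3. Proof of the Main Results

We give the two proofs first. The lemmas they use appear in subsection 3.1, once the notation is in place.

Put $\beta=(1+\alpha)/2$. If $T_k$ is a $\beta$-contraction, then for any $z_k$,
$$\|r_{k+1}-z_k\|\le\big(1-(1-\beta)a(k)\big)\|r_k-z_k\|+a(k)\|T_kz_k-z_k\|.\tag{3.1}$$
If this holds for $N\le k<n$, induction gives the comparison inequality
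$$\|r_n-z_n\|\le e^{-(1-\beta)\sum_{k=N}^{n-1}a(k)}\|r_N-z_N\|+\frac1{1-\beta}\max_{N\le k<n}\Big(\|T_kz_k-z_k\|+\frac{\|z_{k+1}-z_k\|}{a(k)}\Big).\tag{3.2}$$
For the scheme in comment 1, replace (3.1) by $\|r_{k+1}-z_k\|\le\|T_kz_k-z_k\|/(1-\beta)$. This gives (3.2) for $n>N$ with $a\equiv1$ and no exponential term, and the proofs are otherwise the same.

**Proof of Theorem 1.** Let $d^{(n)}$ be the empirical law of the first $n$ edges, and $\Delta_n=\|d^{(n)}-d\|_1$. Let $W_n$ be the number of incorrect labels up to time $n$. Let $\mu_n(j)$ be the fraction of traversals of $j$ up to time $n$ that were labelled $1$ (zero if there were none). For $\mu\in[0,1]^{\mathcal E}$, define, with a componentwise product,
$$T^\mu r=\mathcal L\big(\tilde g-\alpha\mu u(r)\big).$$
This is an $\alpha$-contraction. Its fixed point $r^\mu$ is therefore bounded and Lipschitz in $\mu$. Below, $C$ denotes constants independent of $\delta$, $n$ and the path.

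Since $\mathcal E$ is finite, there is $\eta_0>0$ such that $\chi_n$ is correct whenever $\|r_n-r^*\|\le\eta_0$. With $C_*$ from Lemma 4, set
$$\bar R=1+\frac{C_*}{1-\beta},\qquad \eta=\eta_0\min\Big\{1,\frac{1-\beta}{2C_*}\Big\}.$$
Take $\epsilon$ and $K$ from Lemma 6 for these values, decreasing $\epsilon$ so that $\epsilon\le\min\{\epsilon_0,\eta\}$. We work on the event of Lemma 3. There $\Delta_n+1/n\le\epsilon$ for all $n\ge N_1=\lceil C\log(1/\delta)\rceil$.

Lemma 4(a) gives
$$1+\|r_{N_1}\|\le(1+\|r_1\|)\exp\Big(C_*\sum_{k<N_1}a(k)\Big).$$
By (3.2) with $z_k=0$, we get $\|r_n\|\le\bar R$ for all $n\ge N_2$. Here $N_2\le CN_1$ if $p<1$, and $N_2\le CN_1^C$ if $p=1$.

Lemma 6 now gives a time $N_3\in[N_2,KN_2]$ with $\|r_{N_3}-r^*\|\le\eta$ and $W_{N_3}\le\eta N_3$. Suppose that, for some $n\ge N_3$,
$$\|r_n-r^*\|\le\eta_0\quad\text{and}\quad W_n=W_{N_3}.$$
By Lemma 4(b), $\|T_nr^*-r^*\|\le2C_*\eta\le(1-\beta)\eta_0$. Then (3.1) gives $\|r_{n+1}-r^*\|\le\eta_0$, so $\chi_{n+1}$ is correct. By induction, both properties hold for all $n\ge N_3$.

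Choose $K_1$ so that $n_0\ge2KN_2$. Lemmas 3 and 4(b) give
$$\|T_nr^*-r^*\|\le C\varepsilon_n,\qquad n\ge n_0/2.$$
The bound on $\hat r_n$ follows by contraction. In case (i), apply (3.2) with $z_k=r^*$ and $N=\lceil n/2\rceil$. Its exponential term is at most $C/n$, which proves the bound on $r_n$.

In case (ii), let $\gamma=\kappa(1-\beta)<1/2$. Iterating (3.1) gives
$$\|r_n-r^*\|\le C(n_0/n)^\gamma+C\sum_{n_0\le k<n}(k/n)^\gamma\frac{\varepsilon_k}k.$$
Since $\varepsilon_k\le C\sqrt{(n_0/k)\log(ek/n_0)}$, the right side is at most $C(n_0/n)^\gamma$. ∎

**Proof of Theorem 2.** Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle\xi,r\rangle=\operatorname{Re}(\bar r\xi)$. Set
$$\omega=\tfrac25,\quad \theta=\arctan\tfrac14,\quad \mathsf S=\sin\theta,\quad \mathsf C=\cos\theta,\quad \zeta_l=\frac1{1+il\omega},$$
$$Z=\mathsf{SC}(2\zeta_1-\zeta_2)-\theta,\qquad w=\frac1{1+Z/\pi}.$$
Then $\operatorname{Re}Z=\frac4{17}\cdot\frac{1325}{1189}-\theta>0.262-0.245$. Hence $|w|<0.995\le\alpha$.

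*The problem.* Let $L$ be a large integer and $h=1/L$. The point $w/\alpha$ is interior to the convex hull of the $L$th roots of unity. So there are i.i.d. variables $\tau_k$, with full support on these roots, such that $\alpha\,\mathbb E\tau_k=w$. Let $s_k$ be independent uniform signs. The state is $X_k=(\xi_k,s_k)$, where $\xi_k=\bar\tau_k\xi_{k-1}$ is an $L$th root of unity, and
$$\varphi(X_k)=\xi_k,\qquad c\equiv1,\qquad g(X_{k-1},X_k)=16s_k.$$
All transitions have positive probability, the stationary law is uniform, and $B=I/2$. Also $Q^*=0$ and $r^*=0$.

In this proof and in Lemmas 8 and 9, constants in $O(\cdot)$ depend on $\alpha$ but not on $L$ or the algorithm's parameters. Estimates are asserted for $L$ large in terms of $\alpha$, and for $n$ beyond a threshold that may depend on $L$ and those parameters.

*The empirical operator.* Let $\Delta'_n$ be the $\ell_1$ distance between the empirical law of $(\xi_{k-1},\xi_k)$, $k\le n$, and its stationary law. Define
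$$b_n=\frac{32}n\sum_{k\le n}s_k\xi_{k-1},\qquad m_l(n)=\frac{\pi\alpha}{wn}\sum_{k\le n}\tau_k(1-\chi_k)\xi_k^l,\quad l=0,1,2.$$
Whatever the labels, $m(n)\in\mathbb C^3$ is $O(1)$ and moves by $O(1/n)$ per step. We have
$$2\xi_{k-1}q_k(r)=\tau_k\big[r+\bar r\xi_k^2+(1-\chi_k)(2\xi_k-r-\bar r\xi_k^2)\big].$$
In stationarity, $\xi_k$ is uniform and independent of $\tau_k$. So if $\Delta'_n\le h^2$, then $2B_n=I+O(h^2)$ and, for $|r|\le2$,
$$T_nr-r=b_n+\frac w\pi\big[2m_1(n)-(Z+m_0(n))r-m_2(n)\bar r\big]+O(h^2).\tag{3.3}$$
By Cauchy–Schwarz, the linear part of $T_n$ then has norm at most $\alpha+O(h^2)\le\beta$. Thus (3.2) applies regardless of the signs and labels.

*The limiting equation.* Let $R(m)$ be the solution $r$ of
$$(Z+m_0)r+m_2\bar r=2m_1.\tag{3.4}$$
For $r=e^{i\psi}/\cos\vartheta$ with $0<\vartheta<\pi/2$, the stopping set is the arc $[\psi-\vartheta,\psi+\vartheta]$. Put $\Psi_l(r)=\frac12\int_{\psi-\vartheta}^{\psi+\vartheta}e^{ilt}dt$, that is,
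$$\Psi(r)=\big(\vartheta,\ e^{i\psi}\sin\vartheta,\ e^{2i\psi}\sin\vartheta\cos\vartheta\big).$$
Consider
$$\dot m=\Psi(R(m))-m.\tag{3.5}$$
By the choice of $Z$, it has the periodic solution
$$m_l^\circ(t)=\zeta_l\Psi_l(r^\circ(t)),\qquad r^\circ(t)=R(m^\circ(t))=e^{i\omega t}/\mathsf C,$$
with $|r^\circ|=\sqrt{17}/4=1.0307\ldots$ Lemma 7 provides a Lyapunov function $U$ on a neighbourhood $\mathcal N=\{U\le U_0\}$ of this orbit.

*Reaching the orbit.* For any $N$, with positive probability the chain follows the path of Lemma 9 up to time $N$. Apply Lemma 3 with $\delta=1/4$ to the chain restarted at $X_N$. With conditional probability at least $3/4$, for all $n\ge N$,
$$\Delta'_n\le\Delta'_N+C_L\sqrt{\log(4n)/n},\qquad |b_n|\le|b_N|+32C_L\sqrt{\log(4n)/n},$$
where $C_L$ does not depend on $N$. So for large $N$ the following hold together with positive probability:
$$U(m(N))\le U_0/2,\qquad |r_N-R(m(N))|\le C_1h,$$
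$$\Delta'_n\le h^2\quad\text{and}\quad |b_n|\le2C_1h\qquad\text{for all }n\ge N.$$

*Staying near the orbit.* On this event, split time after $N$ into consecutive blocks $(n,n']$ with $n'=\lceil(1+h)n\rceil$. Suppose that $m$ has stayed in $\mathcal N$ from $N$ to the start $n$ of a block, and that $U(m(n))\le U_0/2$. As $m$ moves by $O(h)$ in the block, it stays in $\mathcal N$ up to $n'$.

Apply (3.2) from time $N$ with $z_k=R(m(k))$. By (3.3), $T_kz_k-z_k=O(h)$. Also $|z_{k+1}-z_k|/a(k)\le h$, because $p<1$ and $N$ is large. Hence
$$r_k=R(m(k))+O(h),\qquad N\le k\le n',\tag{3.6}$$
with a constant independent of the block. Lemma 8 with $z=R(m(n))$ now gives
$$m(n')=m(n)+h\big[\Psi(R(m(n)))-m(n)\big]+O(h^2).$$
By Lemma 7 and Taylor's formula, for $L$ large,
$$U(m(n'))\le(1-\lambda_0h)U(m(n))+O(h^2)\le U_0/2.$$
This closes the induction. Moreover, $\arg m_1$ grows by at least $\omega h/2-O(h^2)\ge\omega h/4$ in each block. Together with (3.6) and the bounds on $R$ in Lemma 7, this proves the theorem. ∎

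### 3.1 Lemmata

The first lemma is the only concentration estimate needed. All the others are deterministic.

**Lemma 3.** *There is a constant $C$ such that, for any $X_0$ and $\delta\in(0,1/3)$, with probability at least $1-\delta$ we have $\Delta_n\le C\sqrt{\log(n/\delta)/n}$ for all $n\ge1$.*

**Lemma 4.** *There are $C_*,\epsilon_0>0$ such that, on every path:*

*(a) $\|T_nr\|\le C_*(1+\|r\|)$ for all $n$ and $r$.*

*(b) If $\Delta_n+1/n\le\epsilon_0$, then $T_n$ is a $\beta$-contraction, and*
$$\|T_nr-T^{\mu_n}r\|\le C_*\big(\Delta_n+\tfrac1n\big)(1+\|r\|),\qquad \|T_nr^*-r^*\|\le C_*\Big(\Delta_n+\frac{1+W_n}n\Big).$$

The next lemma limits how much old labels on a single edge can amplify a change in the iterate.

**Lemma 5.** *Let $u:[0,\infty)\to\mathbb R$ be bounded and Lipschitz. Let $\mu:[0,\infty)\to[0,1]$ be Lipschitz and satisfy, almost everywhere,*
$$\dot\mu=\chi-\mu,\qquad \chi\in[0,1],\qquad \chi u=u^+.\tag{3.7}$$
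*Put $y=\mu u$. There is a constant $C$ such that, for all $t$:*

*(a) $\int_0^t\dot y^2\le\frac{13}{12}\int_0^t\dot u^2+C$.*

*(b) If $\dot u$ is also Lipschitz, then $\int_0^t\dot y^2\le\int_0^t(\dot u^2+\ddot u^2)+C$.*

**Lemma 6.** *Assume (i) or (ii) of Theorem 1. For all $\bar R,\eta>0$ there are $\epsilon>0$ and $K\ge1$ with the following property. On any path with $\Delta_n+1/n\le\epsilon$ and $\|r_n\|\le\bar R$ for all $n\ge N$, some $n\in[N,KN]$ satisfies $\|r_n-r^*\|\le\eta$ and $W_n\le\eta n$.*

The remaining lemmas concern the example.

**Lemma 7.** *There are $U_0,\lambda_0>0$ and a smooth function $U\ge0$, defined near the orbit of $m^\circ$ and vanishing exactly on it, such that $\mathcal N=\{U\le U_0\}$ is compact. On $\mathcal N$, the map $R$ is smooth, $m_1\ne0$, $1.025\le|R|\le1.035$ and $|\arg(R/m_1)|\le1$. Along (3.5) in $\mathcal N$,*
$$\dot U\le-\lambda_0U,\qquad \tfrac d{dt}\arg m_1\ge\omega/2.$$

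**Lemma 8.** *Let $n'=\lceil(1+h)n\rceil$ and $1.02\le|z|\le1.04$. If $\Delta'_n,\Delta'_{n'}\le h^2$ and $r_k-z=O(h)$ for $n<k\le n'$, then*
$$m(n')=m(n)+h\big(\Psi(z)-m(n)\big)+O(h^2).$$

**Lemma 9.** *Let $p<1$. For any initial conditions there is a path along which $\Delta'_n\to0$ and, for all large $n$,*
$$|m(n)-m^\circ(\log n)|+|r_n-R(m(n))|+|b_n|\le C_1h.$$
*Here $C_1$ depends only on $\alpha$.*

## 4. Convergence

Let $\tilde T_n$ be the operator obtained from $T_n$ by replacing each $q_k(r)$ with $\min\{c(X_k),\varphi(X_k)^Tr\}$. Its fixed point $\tilde r_n$ is the estimate obtained by storing and relabelling all the data.

**Corollary.** *(a) The algorithm (2.1) converges to $r^*$ almost surely on every stopping problem if and only if $p=1$. For $p<1$ it does so whenever $\alpha\le0.96$.*

*(b) Under (i) or (ii), if $c(x)\ne\varphi(x)^Tr^*$ for all $x$, then $\|\hat r_n-\tilde r_n\|=O(1/n)$ almost surely.*

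*Proof.* Part (a) follows from Theorem 2 and from letting $\delta\downarrow0$ in Theorem 1.

For (b), Theorem 1 shows that almost surely $\hat r_n\to r^*$ and only finitely many labels are incorrect. For large $n$, the decisions given by $\hat r_n$ are those given by $r^*$. Hence $\tilde T_n\hat r_n-\hat r_n=\tilde T_n\hat r_n-T_n\hat r_n=O(1/n)$. The proof of Lemma 4(b) shows that $\tilde T_n$ is eventually a $\beta$-contraction, and the claim follows. ∎

In these cases, keeping the old decisions costs nothing at the scale $n^{-1/2}$.

## 5. Conclusions

Optimistic least squares Q-learning is not always convergent, even with exact features and a fixed sampling law. It does converge, with a concentration bound from some time on, for moderate discount factors or with stepsize $1/n$. For $p<1$ we have not determined what happens when $\sqrt{12/13}\le\alpha<0.995$. Explicit constants and continuous state spaces are also left for future work.

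## Appendix A. Some Preliminaries

**Fact 1** [11, Corollary 2.10]. For a finite irreducible aperiodic Markov chain $\{Y_k\}$ there is a finite constant $\tau_{\min}$, determined by its mixing times, with the following property. If changing any one argument changes $f$ by at most $1$, then for any initial law,
$$\mathbb P\big(|f(Y_1,\dots,Y_n)-\mathbb Ef|\ge t\big)\le2e^{-2t^2/(n\tau_{\min})}.$$

**Fact 2** [17]. The unique solution of a weighted least squares problem is a convex combination of the solutions of its nonsingular square subsystems. This follows from Cramer's rule and the Cauchy–Binet formula.

**Fact 3** (Routh–Hurwitz and Lyapunov). A quartic $\sum_ia_i\lambda^i$ with positive coefficients has all its roots in the open left half plane if $a_3a_2a_1>a_4a_1^2+a_3^2a_0$. If a real matrix $J$ has all its eigenvalues there, then $J^TH+HJ=-I$ has a positive definite solution $H$.

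## Appendix B. Technical Proofs

**Proof of Lemma 3.** The edge process is an irreducible aperiodic chain, so $\mathbb Ed_j^{(n)}=d_j+O(1/n)$. Apply Fact 1 to the number of visits to $j$, with $t^2=\frac12n\tau_{\min}\log(4|\mathcal E|n^2/\delta)$. The failure probabilities, summed over $j$ and $n$, total less than $\delta$. ∎

**Proof of Lemma 4.** (a) If $B_n$ is singular there is nothing to prove. Otherwise $T_nr$ solves a weighted least squares problem whose rows are feature vectors or coordinate vectors, and whose targets are at most $C(1+\|r\|)$ in modulus. Only finitely many square matrices can be formed from these rows, so Fact 2 gives the bound.

(b) Define $\mathcal L_n$ like $\mathcal L$, with $B_n,d^{(n)}$ in place of $B,d$. Then
$$T_nr=\mathcal L_n(\tilde g-\alpha\mu_nu(r)),\qquad \tilde T_nr=\mathcal L_n(\tilde g-\alpha u(r)^+).$$
For small $\epsilon_0$, the operator norm of $\mathcal L_n-\mathcal L$ is at most $C(\Delta_n+1/n)$. This gives both contraction claims and the first inequality.

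Next, $T^{\mu_n}r^*-r^*=\alpha\mathcal L\big(u(r^*)^+-\mu_nu(r^*)\big)$. The $j$th entry in the bracket is $|u_j(r^*)|$ times the fraction of incorrect labels on $j$. For small $\epsilon_0$, edge $j$ has been traversed at least $nd_j/2$ times, so this entry is at most $CW_n/n$. ∎

**Proof of Lemma 5.** Write $v=\dot u$, $\nu=1-\mu$ and $f=u^+-y$, so that $\dot y=\mu v+f$. On $\{u>0\}$,
$$\dot\nu=-\nu,\qquad f=\nu u,\qquad \dot f=\nu v-f.$$
In each part we construct a bounded Lipschitz function $V(t)$ that equals $y^2$ on $\{u\le0\}$. On $\{u<0\}$ we have $\dot y=\mu v-y$, so
$$\dot y^2+\dot V=\mu^2v^2-y^2\le\mu^2v^2.\tag{B.1}$$
Almost everywhere on $\{u=0\}$, both $\dot y$ and $\dot V$ vanish.

(a) On $\{u>0\}$ take $V=f^2/A(\nu)$, where
$$A(\nu)=(9+40\nu-48\nu^2)/60$$
is positive on $[0,1]$. With $D=\frac{13}{12}-\mu^2$ and $x=f/A$,
$$\tfrac{13}{12}v^2-\dot y^2-\dot V=Dv^2-2(\mu A+\nu)vx+(2A-A^2-\nu A')x^2.$$
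Here $D>0$, and expansion gives
$$\begin{aligned}&43200\big[D(2A-A^2-\nu A')-(\mu A+\nu)^2\big]\\&\quad=27+6000\nu-52768\nu^2+147840\nu^3-99072\nu^4\\&\quad=27+\nu(1-\nu)(77-315\nu)^2+\nu(71+1671\nu+105\nu^2+153\nu^3)>0.\end{aligned}$$
So the quadratic form is nonnegative. Together with (B.1), this gives $\dot y^2+\dot V\le\frac{13}{12}v^2$ almost everywhere. Now integrate.

(b) On $\{u>0\}$ take $V=f^2+2fv$, and put $\ell=\dot v-\nu u$. There,
$$\dot y^2+\dot V=v^2+\dot v^2+\nu^2v^2-\ell^2.$$
In view of (B.1), it suffices to show that, on any interval $[0,t_*]$,
$$\int_{\{u>0\}}(\nu^2v^2-\ell^2)\le\int_{\{u<0\}}\big((1-\mu^2)v^2+\dot v^2\big)+C.\tag{B.2}$$
We first claim that, if $u(t_0)=0$ and $u>0$ on $(t_0,t_1)$, then
$$\int_{t_0}^{t_1}\nu^2v^2\le\nu(t_0)^2v(t_0)^2+\int_{t_0}^{t_1}\ell^2.\tag{B.3}$$

Shift time so that $t_0=0$. Then $\nu(t)=\nu(0)e^{-t}$ and $\ddot u=\nu u+\ell$. By variation of constants,
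$$v(t)=k(t,0)v(0)+\int_0^tk(t,s)\ell(s)\,ds,$$
where $k(t,s)=\dot x(t)$ for the solution of $\ddot x=\nu x$ with $x(s)=0$, $\dot x(s)=1$. This solution is convex for $t\ge s$, so $x(t)\le(t-s)\dot x(t)$ and $\ddot x/\dot x\le(t-s)e^{-t}$. Therefore
$$1\le k(t,s)\le\exp\big(e^{-s}G(t-s)\big),\qquad G(t)=1-(1+t)e^{-t}\in[0,1].$$
By Cauchy–Schwarz, the left side of (B.3) is at most its right side multiplied by
$$\int_0^\infty e^{-2t}\Big(k(t,0)^2+\int_0^tk(t,s)^2ds\Big)dt\le J(1)+\int_0^1xJ(x)\,dx,$$
where $J(x)=\int_0^\infty e^{-2t+2xG(t)}dt$. Now $e^{2s}\le1+2s+\frac{22}5s^2$ on $[0,1]$, while
$$\int_0^\infty e^{-2t}G\,dt=\tfrac1{18},\qquad \int_0^\infty e^{-2t}G^2\,dt=\tfrac5{288}.$$
So $J(x)\le\frac12+\frac x9+\frac{11x^2}{144}$. The multiplier is thus at most $\frac{11}{16}+\frac14+\frac1{27}+\frac{11}{576}<1$, which proves (B.3).

Now consider a component $(t_0,t_1)$ of $\{u>0\}\cap(0,t_*)$. If $t_0=0$, it contributes at most $\sup v^2$ to the left side of (B.2), since $\nu\le e^{-t}$ on it. Otherwise it contributes at most $\nu(t_0)^2v(t_0)^2$.

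If this last quantity is positive, then $t_0$ is the right endpoint of a component $(t_{-},t_0)$ of $\{u<0\}\cap(0,t_*)$. The case $t_-=0$ occurs at most once and costs at most $\sup v^2$. If $t_->0$, Rolle's theorem gives a zero of $v$ in $(t_-,t_0)$. On that interval $\dot\nu=\mu$, so
$$\tfrac d{dt}(\nu^2v^2)=2\mu\nu v^2+2\nu^2v\dot v\le(2\mu\nu+\nu^4)v^2+\dot v^2\le(1-\mu^2)v^2+\dot v^2.$$
Integrating from the zero of $v$ shows that this negative component contributes at least $\nu(t_0)^2v(t_0)^2$ to the right side of (B.2). No negative component is used twice, so (B.2) follows. ∎

**Proof of Lemma 6.** Suppose the lemma is false. For each large integer $i$, take a path and a time $N_i\ge i$ that violate it with $\epsilon=1/i$ and $K=i$.

*Passing to a limit.* For $n\ge N_i$, each edge has been traversed at least $nd_j/2$ times, so $\mu_n$ moves by at most $C/n$ per step. If $p<1$, then Lemma 4(b) and (3.2) with $z_n=r^{\mu_n}$ give
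$$\sup_{n\ge2N_i}\|r_n-r^{\mu_n}\|\to0\qquad\text{as }i\to\infty.$$
If $p=1$, then $r_{n+1}-r_n=\frac\kappa n\big(T^{\mu_n}r_n-r_n+O(1/i)\big)$.

View $(\mu_n,r_n)$ as a function of $t\ge0$ through $n=\lfloor2N_ie^t\rfloor$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded Lipschitz pair $(\mu(t),r(t))$. With $u=u(r(t))$ and $y=\mu u$, the limit satisfies
$$r=\mathcal L(\tilde g-\alpha y)\quad(p<1),\qquad r+\dot r/\kappa=\mathcal L(\tilde g-\alpha y)\quad(p=1).\tag{B.4}$$

On each edge, the numbers of labels $1$ and $0$ are nondecreasing. Divided by $2N_id_j$, they converge to $e^t\mu_j$ and $e^t(1-\mu_j)$. The first limit is locally constant where $u_j<0$, and the second where $u_j>0$. Hence each pair $(u_j,\mu_j)$ satisfies (3.7).

*The limit converges to $r^*$.* In case (i), (B.4) gives $\|\dot r\|\le\alpha\|\dot y\|_d$. Summing Lemma 5(a) with weights $d_j$,
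$$\int_0^t\|\dot y\|_d^2\le\tfrac{13}{12}\int_0^t\|\dot r\|^2+C\le\tfrac{13}{12}\alpha^2\int_0^t\|\dot y\|_d^2+C.$$
In case (ii), $\dot r$ is bounded and Lipschitz, and (B.4) gives
$$\|\dot r\|^2+\kappa^{-2}\|\ddot r\|^2+\kappa^{-1}\tfrac d{dt}\|\dot r\|^2\le\alpha^2\|\dot y\|_d^2.$$
Since $\kappa\le1$, Lemma 5(b) yields
$$\int_0^t\|\dot y\|_d^2\le\int_0^t\big(\|\dot r\|^2+\|\ddot r\|^2\big)+C\le\alpha^2\int_0^t\|\dot y\|_d^2+C'.$$

In both cases $\dot y$ and $\dot r$ are square integrable on $[0,\infty)$. So is $u^+-y=\dot y-\mu\dot u$. By (B.4),
$$(1-\alpha)\|r-r^*\|\le\|r-Tr\|\le\kappa^{-1}\|\dot r\|+\alpha\|u^+-y\|_d.$$
Thus $r-r^*$ is square integrable and Lipschitz, and therefore tends to zero.

*The contradiction.* Choose $t_0$ with $\|r(t)-r^*\|\le\frac12\min\{\eta,\eta_0\}$ for $t\ge t_0$. Then choose $t_1>t_0$ with $2e^{t_0-t_1}\le\eta$. For large $i$ in the subsequence, every label between times $2N_ie^{t_0}$ and $n=\lfloor2N_ie^{t_1}\rfloor$ is correct. Hence $W_n\le\eta n$, $\|r_n-r^*\|\le\eta$ and $n\le iN_i$, a contradiction. ∎

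**Proof of Lemma 7.** On the orbit,
$$|Z+m_0|=\mathsf{SC}|2\zeta_1-\zeta_2|>\mathsf{SC}>|m_2|.$$
So (3.4) defines a smooth $R$ nearby. In the rotating coordinates $m_le^{-il\omega t}$, the solution $m^\circ$ is an equilibrium. We compute the six eigenvalues of its linearization.

Since $\Psi_0$ is real, $\operatorname{Im}m_0$ obeys $\dot x=-x$ and contributes the eigenvalue $-1$. We may therefore restrict to real $m_0$. Let $x,y$ be the real variations of $\vartheta,\psi$ about $(\theta,0)$, so that $\delta r=(x\tan\theta+iy)/\mathsf C$. The linearizations of (3.5) and (3.4) are
$$\tfrac d{dt}\delta m_l=-(1+il\omega)\delta m_l+\delta\Psi_l,\qquad \delta\Psi=\big(x,\ \mathsf Cx+i\mathsf Sy,\ (\mathsf C^2-\mathsf S^2)x+2i\mathsf{SC}y\big),$$
$$2\mathsf S^2\zeta_1x+2i\mathsf{SC}(\zeta_1-\zeta_2)y+\delta m_0-2\mathsf C\,\delta m_1+\delta m_2=0.\tag{B.5}$$

For real $\lambda>-1$, put $\sigma=\lambda+1$ and $\Pi(\sigma)=(\sigma+i\omega)(\sigma+2i\omega)$. Substitute $\delta m_l=\delta\Psi_l/(\sigma+il\omega)$ in (B.5). Using $\mathsf S^2=1/17$, its left side becomes $\mathcal Ax+\mathcal By$, where
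$$\mathcal A=\frac{2\mathsf S^2F(\sigma)}{\sigma\Pi(\sigma)},\qquad F(\sigma)=\zeta_1\sigma\Pi(\sigma)+i\omega\sigma-17\omega^2,$$
$$\mathcal B=-\frac{2\mathsf{SC}\,\omega\lambda(\sigma+1+3i\omega)}{\Pi(1)\Pi(\sigma)}.$$
By the Schur complement formula, the characteristic polynomial of the five dimensional system is a nonzero constant multiple of $\sigma|\Pi(\sigma)|^2\operatorname{Im}(\mathcal A\bar{\mathcal B})$. It is therefore a multiple of $\lambda D(\sigma)$, where
$$D(\sigma)=\omega^{-1}\operatorname{Im}\big[F(\sigma)\Pi(1)(\sigma+1-3i\omega)\big].$$
The three terms of $F$ contribute, respectively,
$$\sigma\big[2\sigma^3+2\sigma^2+(3+14\omega^2)\sigma+2\omega^2\big],\qquad \sigma\big[(1-2\omega^2)\sigma+1+7\omega^2\big],\qquad -51\omega^2(\sigma+2\omega^2).$$
With $\omega=2/5$ we get, exactly,
$$\begin{aligned}D&=2\sigma^4+2\sigma^3+5.92\sigma^2-5.72\sigma-2.6112\\&=2\lambda^4+10\lambda^3+23.92\lambda^2+20.12\lambda+1.5888.\end{aligned}$$
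Here $a_3a_2a_1>4800$ and $a_4a_1^2+a_3^2a_0<970$. By Fact 3, the eigenvalue $0$ is simple and the other five have negative real parts.

Equation (3.5) commutes with the rotations $m_l\mapsto e^{il\phi}m_l$. Near the orbit, use the coordinates
$$\phi=\arg m_1,\qquad \mathbf x=(m_0,\ |m_1|,\ m_2e^{-2i\phi})\in\mathbb R^5.$$
Both $\dot{\mathbf x}$ and $\dot\phi$ depend only on $\mathbf x$. The orbit is an equilibrium $\mathbf x^\circ$ at which $\dot\phi=\omega$. The zero eigenvalue belongs to $\phi$, so the Jacobian $J$ of the $\mathbf x$-equation has the other five.

Take $H$ from Fact 3 and $U=(\mathbf x-\mathbf x^\circ)^TH(\mathbf x-\mathbf x^\circ)$. Then $\dot U\le-\lambda_0U$ near $\mathbf x^\circ$. The remaining inequalities are strict on the orbit, where $\arg(R/m_1)=\arctan\omega$. They therefore hold on $\mathcal N$ for small $U_0$. ∎

**Proof of Lemma 8.** The empirical law of $(\xi_{k-1},\xi_k)$ over $n<k\le n'$ is within $(n+n')h^2/(n'-n)=O(h)$ of the stationary law.

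The indicator $1-\chi_k$ equals $\mathbf 1\{\langle\xi_k,z\rangle\ge1\}$ unless $\langle\xi_k,z\rangle-1=O(h)$. As $|z|\ge1.02$, the exceptional $\xi_k$ lie in two arcs of length $O(h)$. These arcs have stationary mass $O(h)$, hence also empirical mass $O(h)$ in the block.

The block average of $\frac{\pi\alpha}w\tau_k(1-\chi_k)\xi_k^l$ is therefore
$$\frac\pi L\sum_{\xi^L=1}\mathbf 1\{\langle\xi,z\rangle\ge1\}\,\xi^l+O(h)=\Psi_l(z)+O(h),$$
by a Riemann sum estimate. Finally, $(n'-n)/n'=h+O(h^2)$. ∎

**Proof of Lemma 9.** Fix a sequence $\{\xi_k\}$ starting at $\xi_0$ with $\Delta'_n\to0$. We choose the signs so that $r_n$ follows $z_n=r^\circ(\log n)$. Let
$$E_n=\sum_{k\le n}\xi_{k-1}\big[16s_k+\alpha q_k(z_n)-\langle\xi_{k-1},z_n\rangle\big]-\varrho z_n.$$
For large $n$, this equals $nB_n(T_nz_n-z_n)$. Each bracket is $2$-Lipschitz in $z_n$, and $|z_k-z_{k-1}|\le\omega/(\mathsf C(k-1))$. So for $k\ge\varrho+2$, whatever the labels,
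$$|E_k-E_{k-1}-16s_k\xi_{k-1}|\le(2+3\omega)/\mathsf C<4.$$

Choose the earlier signs arbitrarily. Split the remaining times into consecutive intervals $\mathcal I$, each the shortest nonempty one with
$$\sum_{k\in\mathcal I}\langle x,\xi_{k-1}\rangle^2\ge\tfrac14|\mathcal I|\,|x|^2\qquad\text{for all }x\in\mathbb C.$$
Since $\Delta'_n\to0$, an interval starting at $n$ has finite length $o(n)$.

Let $E$ be the value of $E_k$ just before $\mathcal I$. For $k\in\mathcal I$, choose $s_k$ so that $s_k\langle E,\xi_{k-1}\rangle\le0$. The inner product of $E$ with the total increment over $\mathcal I$ is then at most
$$-16\sum_{k\in\mathcal I}|\langle E,\xi_{k-1}\rangle|+4|\mathcal I||E|\le0.$$
So $|E_k|^2$ grows by at most $400|\mathcal I|^2$ over the whole interval. Summing over intervals gives $E_n=o(n)$, that is, $T_nz_n-z_n\to0$. As $p<1$, (3.2) gives $r_n-z_n\to0$.

Lemma 8 now applies with $z=z_n$ for all large $n$. Comparing it with the Taylor expansion of $m^\circ$,
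$$m(n')-m^\circ(\log n')=(1-h)\big(m(n)-m^\circ(\log n)\big)+O(h^2).$$
Iterating, and noting that both $m$ and $m^\circ$ move by $O(h)$ within a block, we get $m(n)-m^\circ(\log n)=O(h)$ for all large $n$. Hence $r_n-R(m(n))=O(h)$. Finally, (3.3) with $r=z_n$ gives $b_n=O(h)$. ∎
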